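# A Simple Proof for Learning Two Halfspaces With Unreliable Boundary Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Chalasani, Goldman and Slonim proved that an intersection of two halfspaces can be PAC-learned in polynomial time with membership queries, even if an adversary answers all queries near the boundary of the target. We give a simpler proof, with the same sample and time bounds. The idea is to query $3p-2q$ for every positive example $p$ and negative example $q$, and to mark $q$ only if all of its queries come back positive. The geometric analysis then reduces to two one-line inequalities. The proof also gives a little more: two linear programs suffice, and negative examples may lie arbitrarily close to the boundary.

## 1 Introduction

A teacher who labels natural examples correctly may be of little help on an artificial example that falls between the two classes. Blum, Chalasani, Goldman and Slonim [3] captured this situation in their *unreliable boundary query* (UBQ) model. Their main result, Theorem 1 of [3], is that intersections of two arbitrary halfspaces are efficiently learnable in that model.

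Their algorithm reflects each negative example $q$ through a positive example $p$ and queries the image $2p-q$. Its analysis faces two difficulties. First, one example $p$ has to serve both halfspaces. The algorithm must search for it, and the proof locates it with a potential function and a tangent to a hyperbola. Second, wrong answers enlarge the set of negative examples that get marked. To control this, the proof studies the rounded apex of the boundary region and divides into four cases.

In this paper we avoid both difficulties by changing the marking rule. We require a positive answer for *every* $p$, so each halfspace can be analyzed separately, using the positive example closest to it. We also go twice as far beyond $p$, to the point $3p-2q$, so the margin of $p$ absorbs the error of the oracle. The angle between the halfspaces and the shape of the apex then play no role.

Our contributions are: (1) a proof of the learnability theorem of [3] with no potential function and no case analysis, (2) an algorithm that solves two linear programs, in place of up to one per positive example, and assumes nothing about the location of negative examples, and (3) a shorter correctness proof for the unmodified algorithm of [3]. The first two are in Section 4. The third is a supplement, given in Section 5.

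## 2 Definitions

### 2.1 The Learning Model

The target is given by two affine functions $u_i(x)=w_i\cdot x+b_i$ on $\mathbb{R}^n$, where $w_1,w_2$ are unit vectors. A point $x$ is *positive* if $u_1(x)\ge0$ and $u_2(x)\ge0$, and *negative* otherwise. The two hyperplanes are arbitrary and may be parallel.

The *distance to the boundary* of $x$ is the infimum of its Euclidean distances to points with the opposite label. For a radius $r\ge0$, the *boundary region* consists of the points for which this distance is at most $r$.

In the UBQ model [3], the learner receives correctly labeled independent examples from an unknown distribution $D$ that gives the boundary region probability zero. It may also query the label of any point. The answer is correct outside the boundary region and arbitrary inside it. Given $\epsilon,\delta\in(0,1/2]$, the learner *succeeds* if, with probability at least $1-\delta$, its hypothesis has error at most $\epsilon$ under $D$.

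### 2.2 Standard Tools

We use the same two tools as [3]: linear programming and the VC bound.

A polynomial $F$ *separates* $A$ from $B$ if $F\ge0$ on $A$ and $F<0$ on $B$. If the sets are finite, we can rescale so that $F\le-1$ on $B$, and the conditions become a linear program in the coefficients of $F$. Let $T_{LP}(v,c)$ be the time to solve a linear program with $O(v)$ variables and $c$ constraints. This includes reading the input, so $T_{LP}(v,c)=\Omega(vc)$. On $s$ points, an affine separator can be found in time $O(T_{LP}(n,s))$ and a quadratic one in time $O(T_{LP}(n^2,s))$, whenever one exists.

Our hypotheses belong to the class $\mathcal H$ of sets $\{x: L(x)\ge0 \text{ and } Q(x)\ge0\}$ with $\deg L\le1$ and $\deg Q\le2$. This class contains the target. Each of its two tests is a homogeneous halfspace in the $N=\binom{n+2}{2}$ monomials of degree at most two. By Sauer's lemma, $\mathcal H$ labels $10N$ points in at most $(10e)^{2N}<2^{10N}$ ways, so its VC-dimension is $O(n^2)$.

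Blumer et al. [5] prove the following for a class of VC-dimension $d$ containing the target, under a measurability condition that $\mathcal H$ satisfies. With probability at least $1-\delta$, *every* member of the class that is consistent with a sample of size $O(\frac1\epsilon\log\frac1\delta+\frac d\epsilon\log\frac1\epsilon)$ has error at most $\epsilon$. It therefore suffices to find any member of $\mathcal H$ consistent with a sample of size

$$s=O\left(\frac1\epsilon\log\frac1\delta+\frac{n^2}\epsilon\log\frac1\epsilon\right).$$

## 3 Related Work

Our overall plan is due to Baum [2], who learned two halfspaces through the origin with a reliable oracle. He marks a negative example $q$ when $-q$ is positive, removes the marked examples with a linear test, and fits the rest with a quadratic test. The last step is the method of Blum and Rivest [4] for an XOR of two halfspaces.

The closest work is [3], which contains the only earlier proof of the theorem that we know. From it we take the idea of reflecting through positive examples, and the idea of building the linear separator from the two defining functions, each suitably rescaled. What we add is the marking rule and its analysis.

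Later algorithms address different settings. Kwek and Pitt [6] learn intersections of many halfspaces, but they use a reliable oracle, and their running time depends on how close the sample comes to the boundary. Alman, Patel and Servedio [1] learn two halfspaces under any distribution with no queries, in time $2^{\tilde O(\sqrt n)}$. Lu [7] improves this to $2^{O(\sqrt n)}$.

## 4 Learning an Intersection of Two Halfspaces

The sign of the product $u_1u_2$ classifies the sample correctly, apart from negative examples at which neither factor is positive. As in Baum's algorithm, we want to mark all of these, while keeping the marked set linearly separable from the positive examples. Our algorithm, which is not told $r$, is as follows.

> Draw $s$ examples, and let $S_+$ and $S_-$ be the positive and negative ones. If $S_+$ is empty, output the all-negative hypothesis.
>
> Query $3p-2q$ for all $p\in S_+$ and $q\in S_-$. Mark $q$ if the answer is "positive" for every $p$.
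>
> Find an affine function $L$ separating $S_+$ from the marked negative examples, and a quadratic $Q$ separating $S_+$ from the unmarked negative examples. Output the hypothesis
>
> "$x$ is positive if and only if $L(x)\ge0$ and $Q(x)\ge0$."

**Theorem 1** *For every $r\ge0$, this algorithm learns intersections of two halfspaces in the UBQ model. It uses $s=O(\frac1\epsilon\log\frac1\delta+\frac{n^2}\epsilon\log\frac1\epsilon)$ examples, at most $s^2$ queries, and time*

$$O\big(ns^2+T_{LP}(n,s)+T_{LP}(n^2,s)\big).$$

*It succeeds even if $D$ puts mass on negative points of the boundary region.*

Since $T_{LP}(n,s)=\Omega(ns)$, this running time is within the bound $O(s\cdot T_{LP}(n,s)+T_{LP}(n^2,s))$ of [3].

We first restate the assumptions of the model in terms of $u_1$ and $u_2$.

**(A)** *With probability one, $u_i(p)>r$ for all $p\in S_+$ and $i=1,2$.* Indeed, $p-tw_i$ is negative for every $t>u_i(p)$. So $u_i(p)$ is at least the distance from $p$ to the boundary, which exceeds $r$.

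**(B)** *A query $z$ is answered "positive" if $u_i(z)>r$ for both $i$, and "negative" if $u_i(z)<-r$ for some $i$.* Indeed, moving a distance $t$ changes each $u_i$ by at most $t$, so such points lie outside the boundary region.

Assume that (A) holds and that $S_+$ is nonempty. Put

$$a_i=\min_{p\in S_+}u_i(p),$$

so that $a_i>r\ge0$. Since $u_i$ is affine and $3-2=1$, we have $u_i(3p-2q)=3u_i(p)-2u_i(q)$.

**Lemma 1** *The quadratic $u_1u_2$ separates $S_+$ from the unmarked negative examples.*

**Proof:** The product is positive on $S_+$ by (A). Suppose $q\in S_-$ has $u_1(q)u_2(q)\ge0$. One factor is negative, so both are at most $0$. Then for every $p\in S_+$ and both $i$,

$$u_i(3p-2q)\ge 3u_i(p)>r.$$

By (B), $q$ is marked. □

**Lemma 2** *The affine function $u_1/a_1+u_2/a_2-2$ separates $S_+$ from the marked negative examples.*

**Proof:** On $S_+$ both ratios $u_i/a_i$ are at least $1$. Let $q$ be marked. Fix $i$, and take $p\in S_+$ with $u_i(p)=a_i$. The query $3p-2q$ was answered "positive", so (B) gives

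$$3a_i-2u_i(q)\ge-r>-a_i,$$

that is, $u_i(q)/a_i<2$. Thus both ratios are below $2$ at $q$. One of them is negative, so their sum is below $2$. □

**Proof of Theorem 1:** If $S_+$ is empty, the all-negative hypothesis is a consistent member of $\mathcal H$. Otherwise Lemmas 1 and 2 show that both linear programs are feasible. For any solutions $L$ and $Q$, each positive example passes both tests and each negative example fails at least one. The hypothesis is therefore a consistent member of $\mathcal H$, and Section 2.2 bounds its error. The work consists of forming at most $s^2$ queries, in time $O(n)$ each, and solving the two linear programs. Nowhere did we use the distance from a negative example to the boundary. □

The last assertion of Theorem 1 is false for the algorithm of [3]. Let the target be the nonnegative quadrant of the plane, let $r=1$, and let $D$ be uniform on $p=(2,2)$, $q=(-1,5)$ and $q'=(5,-1)$. The reflections $2p-q$ and $2p-q'$ lie in the boundary region, so the oracle can cause both $q$ and $q'$ to be marked. Their midpoint is $p$, so no affine separator exists.

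## 5 Learning With a Single Reflection Point

Theorem 1 of [3] is worded as a claim about a particular algorithm. Although Section 4 already gives all of its guarantees, we prove that literal claim too. The algorithm is the following, where again an empty $S_+$ yields the all-negative hypothesis.

> Try each $p\in S_+$ in turn, marking afresh those $q\in S_-$ for which $2p-q$ is answered "positive". Stop when some affine $L$ separates $S_+$ from the marked examples. Fit a quadratic $Q$ to the examples with $L\ge0$, and output the conjunction of the two tests.

Here we keep the choice of $p$ and the separator from [3]. The saving is that one perturbation replaces the description of the apex and the four cases.

**Theorem 2 ([3])** *For every $r\ge0$, this algorithm succeeds in the UBQ model with $s$ examples, in time $O(s\cdot T_{LP}(n,s)+T_{LP}(n^2,s))$.*

**Proof:** For any $p$, a negative example with $u_1(q),u_2(q)\le0$ has $u_i(2p-q)>r$ for both $i$, and so is marked. Hence, once $L$ is found, $u_1u_2$ is a valid choice of $Q$.

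To see that some $p$ admits an $L$, choose $p\in S_+$ minimizing $(u_1+r)(u_2+r)$, and set

$$y_i(x)=\frac{u_i(x)+r}{u_i(p)+r}.$$

On $S_+$ we have $y_1+y_2\ge2\sqrt{y_1y_2}\ge2$. If $q$ is marked, then $u_i(2p-q)\ge-r$ by (B), which says that $y_i(q)\le2$ for both $i$.

Suppose that $y_1(q)+y_2(q)\ge2$. Then both terms are nonnegative and one, say the second, is at least $1$. This means that $u_1(q)\ge-r$ and $u_2(q)\ge u_2(p)>r$. So $q+rw_1$ is positive and $q$ is in the boundary region, an event of probability zero. Hence $y_1+y_2-2$ is a valid choice of $L$.

The output is a consistent member of $\mathcal H$, so Section 2.2 applies. There are at most $s$ rounds, each costing $O(ns+T_{LP}(n,s))=O(T_{LP}(n,s))$, followed by one quadratic fit. □

## 6 Concluding Remarks

The proof in Section 4 uses one fact about the errors of the oracle: they reach less far from each hyperplane than the nearest positive example. It uses the restriction to two halfspaces in both lemmas. With three halfspaces, for instance, the product has the wrong sign on examples that violate exactly two constraints, and our rule need not mark those. Extending the theorem to more halfspaces, a problem raised in [3], would need a further idea.
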